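# Quickest Detection of a Moving Target with Controlled Sensing: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target appears at an unknown time in a grid of $N$ cells and then moves, possibly evasively, by one bounded step every $L$ observations. A steerable sensor sees a bounded part of the grid through noise. We determine the optimal Lorden delay at mean time to false alarm $\gamma$, when $L\sim\kappa\log N$ and $\log\gamma\gg\log N$. For every translation-invariant sensor with finitely many modes, it equals
$$N^{o(1)}\max\{\log\gamma,\ N,\ N^{1-\kappa\mathcal E}\log\gamma\},$$
where the escape exponent $\mathcal E$ is given by a variational formula. Thus $L=(\log N)/\mathcal E$ is a sharp threshold. For large $\gamma$, every procedure is slowed by a power of $N$ below the threshold. Above it the delay is $O(\log\gamma)$, and under a natural condition it equals, to first order, the delay of an oracle that always knows where the target is. For Gaussian search of a planar grid we obtain $\mathcal E=(\pi^2/8-\pi^4/96)I$, where $I$ is the information in one look at the target.

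## I. Introduction

In quickest change detection, the law of a data stream changes at an unknown time, and an alarm should be raised soon after the change and rarely before it. With controlled sensing, the observer also chooses what to measure. The standard example is surveillance, where a sensor is steered over a region in which a target may appear [1], [2].

Veeravalli, Fellouris and Moustakides [1] solved this problem to first order for finitely many actions and post-change parameters. Their procedure attains the delay of an oracle that knows the parameter. Related optimality results are given in [3], [4] and surveyed in [5]. In [1]–[4] the parameter is constant, so a target that has been found stays found.

A moving target must also be followed. Noise occasionally makes the sensor lose it, and the whole region may then have to be searched again. If the motion is random, the observations are no longer conditionally independent given the actions, an extension left open in [1]. We ask how fast the sensor must be, relative to the target, for oracle performance to survive, and how much is lost when it is slower.

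The closest earlier works address different questions. Rovatsos, Moustakides and Veeravalli [6] treat quickest detection of a moving anomaly when every cell is observed at every time. The trail detection problem of [7] and the tracking transitions of [8] also involve no choice of measurements. Castro and Tánczos [9] use adaptive sensing to test for a signal that jumps to uniformly random locations, with a fixed budget comparable to one scan of the region. Such a signal cannot be followed locally across a jump.

We identify an exponent $\mathcal E$ such that the best sensor keeps the target in view for about $e^{L\mathcal E}$ steps. Each loss costs a new search of about $N$ steps, which produces the factor $N^{1-\kappa\mathcal E}$. Our lower bound uses targets whose paths are fixed in advance. Our upper bound holds against targets that see all past actions and observations.

Several ingredients come from elsewhere. Acting on the current belief is Chernoff's idea [10]. Fixed-horizon error exponents of controlled tests of static hypotheses are studied in [11], and through differential games in [12]. The splitting of beliefs in our formula is that of Aumann and Maschler [13]. Steering by a convex conjugate follows De Meyer's dual game [14] and Hopf's formula [15], and the quadratic smoothing is standard in online learning. The lower bound uses an unpredictable path in the sense of [16], as does [7], and ends with the change of measure of Lai [17].

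Section II formulates the problem and defines $\mathcal E$. Section III proves a universal lower bound. Section IV constructs a matching procedure and states the main result, Corollary 1. Section V evaluates $\mathcal E$.

## II. Problem Formulation

Let $\Theta=(\mathbb Z/\ell\mathbb Z)^d$ be a grid of $N=\ell^d$ cells. An action $a=(u,c)$ consists of a mode $u$, from a fixed finite set, and a cell $c$ at which the sensor is aimed. Let $X_n$ be the observations, let $U_n$ be independent uniform randomization variables, and let $\mathcal F_n=\sigma(X_1,U_1,\dots,X_n,U_n)$.

The action $A_n$ is determined by $\mathcal F_{n-1}$ and $U_n$. Given these, $X_n$ has density $f^\varnothing_{A_n}$ before the change-point $\nu$. For $n\ge\nu$ it has density $f^{\theta_n}_{A_n}$, where $\theta_n\in\Theta$ is the position of the target. We write $D$ for Kullback–Leibler divergence.

**Assumption 1.** There are densities $g_u$ and $g_u^z$, $z\in\mathbb Z^d$, and an integer $\rho$, none depending on $N$, such that
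$$f^\varnothing_{(u,c)}=g_u,\qquad f^\theta_{(u,c)}=g_u^{\theta-c},\qquad g_u^z=g_u\ \text{ for } |z|_\infty>\rho .$$
Here $\theta-c$ stands for its shortest representative. Any two densities of the same mode have finite divergence, and $g_u^z\ne g_u$ for some $u,z$.

An action *covers* the $\varphi=(2\rho+1)^d$ cells within distance $\rho$ of its aim. A time at which the target is covered is a *hit*. The oracle's information rate $I=\max_aD(f_a^\theta\|f_a^\varnothing)$ is positive and does not depend on $\theta$ or on large $N$.

**Motion.** Time is divided into *epochs* $\{(j-1)L+1,\dots,jL\}$. The position is constant within each epoch, and between epochs it changes by an element of $S$. Here $S\subset\mathbb Z^d$ is a fixed finite symmetric set containing $0$ and the unit vectors. A *target strategy* is any such sequence $(\theta_n)_{n\ge\nu}$ in which $\theta_n$ is $\mathcal F_{n-1}$-measurable.

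**False Alarm Measure.** A procedure is a control policy $A$ together with a stopping time $T$. It belongs to $\mathcal C_\gamma$ if $\mathsf E_\infty[T]\ge\gamma$, where $\mathsf P_\infty$ is the law under no change.

**Delay Measure.** We use Lorden's criterion [18], maximized over target strategies:
$$\mathcal J(A,T)=\sup_{\nu}\ \sup_{(\theta_n)}\ \operatorname{ess\,sup}\ \mathsf E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$

**Optimization Problem.** Put $b=\log\gamma$. We study $\mathcal J^*=\inf_{\mathcal C_\gamma}\mathcal J$ as
$$N\to\infty,\qquad L/\log N\to\kappa\in(0,\infty),\qquad b/\log N\to\infty. \tag{1}$$
There is no upper restriction on $b$.

The next assumption is used only where it is stated. It says that the best action for detection is also the best for confirming the position.

**Assumption 2.** For each cell $x$, one action $a^*(x)$ maximizes $D(f_a^x\|f_a^y)$ simultaneously for all $y\in\Theta\cup\{\varnothing\}$.

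For a distribution $p$ on the cells, write $\|p\|=\max_yp(y)$ and define
$$\Psi_a(p)=-\log\int\prod_y(f_a^y)^{p(y)},\qquad \Psi(p)=\max_a\Psi_a(p).$$
Let $f_a^p=e^{\Psi_a(p)}\prod_y(f_a^y)^{p(y)}$. Every density $g$ satisfies $\sum_yp(y)D(g\|f_a^y)=\Psi_a(p)+D(g\|f_a^p)$. Hence
$$\Psi_a(p)=\min_g\sum_yp(y)D(g\|f_a^y)=\sum_yp(y)D(f_a^p\|f_a^y). \tag{2}$$
These definitions, and the next lemma, also apply to finitely supported distributions on $\mathbb Z^d$.

**Lemma 1.** *There are constants $c_1,C_1>0$ such that the following hold for large $N$.*

*(i) If $p\ge sp'$ coordinatewise, with $s\ge0$, then $\Psi_a(p)\ge s\Psi_a(p')$.*

*(ii) $\Psi(p)\le C_1\min\{\|p\|,1-\|p\|\}$.*

*(iii) There are translates $\mathbb A(c)$ of a fixed finite list of actions such that, for all $x\in c+S$ and $y\ne x$, some $a\in\mathbb A(c)$ has $f_a^x\ne f_a^y=f_a^\varnothing$. Moreover,*
$$\max_{a\in\mathbb A(c)}\Psi_a(p)\ge c_1p(c)(1-p(c)). \tag{3}$$
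*Under Assumption 2, (3) also holds with $\{a^*(c)\}$ in place of $\mathbb A(c)$.*

*Proof.* Part (i) follows from (2). For (ii), take $g=f_a^\varnothing$ in (2), or $g=f_a^c$ where $p(c)=\|p\|$.

For (iii), fix a mode $u$ for which $Z=\{z:g_u^z\ne g_u\}$ is nonempty. A finite nonempty subset of $\mathbb Z^d$ is invariant under no nonzero translation, and the same is true of $Z$ modulo $\ell>4\rho$. So some $z\in Z$ has $z+y-x\notin Z$, and the action $(u,x-z)$ has the required property. Take $\mathbb A(c)=\{u\}\times(c+S-Z)$.

Only finitely many densities occur. By Pinsker's inequality there is therefore $c'>0$ with $D(g\|f_a^c)+D(g\|f_a^y)\ge c'$ whenever $f_a^c\ne f_a^y$. Multiplying by $p(c)p(y)$ and summing over $y$ gives
$$\Psi_a(p)\ge c'\,p(c)\,p\{y:f_a^y\ne f_a^c\}.$$
Summing over $a\in\mathbb A(c)$ proves (3). Under Assumption 2, the action $a^*(c)$ alone separates $c$ from every other cell. ∎

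**The Escape Exponent.** A *plan* of length $m$ from a distribution $p_0$ consists of:

- a random path $Y_0\sim p_0,Y_1,\dots,Y_m$ with increments in $S$;
- finitely valued *signals* $\xi_1,\dots,\xi_m$, having any joint law with the path;
- a stopping time $\tau\in\{1,\dots,m\}$ of the signals.

Let $p_k$ be the conditional law of $Y_k$ given $\xi_1,\dots,\xi_k$. For $K>0$, let
$$G_m(p_0)=\inf_{\text{plans}}\mathsf E\Big[\sum_{k=1}^{\tau-1}\Psi(p_k)+K\|p_\tau\|\Big]. \tag{4}$$
Write $\mathbf 1_x$ for the point mass at $x$. Computing (4) on $\mathbb Z^d$, we define
$$\mathcal E_K=\inf_mG_m(\mathbf 1_0),\qquad \mathcal E=\lim_{K\to\infty}\mathcal E_K. \tag{5}$$
The limit is increasing. Thus $\mathcal E$ is the least total cost, measured by $\Psi$, of turning a known position into a diffuse one. Theorem 3 shows that $0<\mathcal E<\infty$ for $d\ge2$, and that $\mathcal E=\infty$ for $d=1$.

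**Notation:** We write $p\to p'$ if there are $Y\sim p$ and $Y'\sim p'$ with $Y'-Y\in S$. The Euclidean norm is $|\cdot|$. Constants do not depend on $N,L,\gamma$. All $o(1)$ terms refer to (1) and are uniform over histories and target strategies.

## III. Universal Lower Bound

We first construct a random path that no policy can hit often.

**Lemma 2.** *Let $d\ge2$ and $\mathcal E'>\mathcal E$. There is $c>0$ such that, for large $N$, there are an integer $B\ge cN$ and a random path with the following property. The path is drawn in advance and starts at the beginning of an epoch. Under any policy, the expected number of hits in each successive block of $B$ epochs, given the preceding data, is at most $e^{L\mathcal E'}$.*

*Proof.* Fix $\epsilon\in(0,1)$ and a large $K$. Choose a plan from $\mathbf 1_0$, of some length $m$, with cost at most $\mathcal E+\epsilon$. Then $\mathsf E\|p_\tau\|\le(\mathcal E+\epsilon)/K$.

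The target moves in cycles of $2m$ epochs. In each cycle it makes the first $\tau$ moves of an independent copy of the plan. It fills the rest of the cycle with the next unused moves of the walk in Proposition 1 of the Appendix.

At the start of a cycle, condition on the data, the completed plans and the flights of the walk that have already begun. Number the next epochs $1,\dots,B$. Let $p_k$ be the conditional law of the position in epoch $k$ given also the signals $\xi_1,\dots,\xi_{k\wedge\tau}$ of the current plan. For $k\le\tau$ this is a translate of the law in (4).

For $j\ge1$, at least $j/2$ of the $j$ moves after $\tau$ belong to the walk. Also, the sum of these $j$ moves is independent of $Y_\tau$ given the signals. Hence, by Proposition 1,
$$\|p_{\tau+j}\|\le\min\{\|p_\tau\|,\ C(j^{-4/3}+N^{-1})\},$$
where $C$ depends only on $d$. Take $K$ large, and let $B$ be the largest multiple of $2m$ not exceeding $\epsilon N/C$. By dominated convergence,
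$$\mathsf E\sum_{k=\tau}^B\|p_k\|\le2\epsilon. \tag{6}$$

Let $\mathsf P$ be the true conditional law of the path, the signals and the data over these $B$ epochs. Define $\mathsf Q$ with the same law of path and signals and the same policy, but draw each observation of epoch $k$ from $f_{A_n}^{p_k}$.

Under $\mathsf Q$, the data through epoch $k$ depend on the path only through $\xi_1,\dots,\xi_{k\wedge\tau}$. Given these signals and the data, the position in epoch $k$ therefore still has law $p_k$. The chain rule, (2), Lemma 1(ii) and (6) give
$$D(\mathsf Q\|\mathsf P)=\mathsf E_{\mathsf Q}\sum_{k=1}^B\ \sum_{n\text{ in epoch }k}\Psi_{A_n}(p_k)\le L(\mathcal E+\epsilon+2C_1\epsilon).$$

For the same reason, the expected number of hits under $\mathsf Q$ is at most $\varphi L(m+2)$. Put $v=\varphi L(m+2)/\epsilon$. The event $\Omega$ that there are at most $v$ hits has $\mathsf Q(\Omega)\ge1-\epsilon$. The data processing inequality gives
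$$D(\mathsf Q\|\mathsf P)\ge\mathsf Q(\Omega)\log\frac1{\mathsf P(\Omega)}-\log2, \tag{7}$$
and so
$$\mathsf P(\Omega)\ge q:=\exp\Big\{-\frac{L(\mathcal E+\epsilon+2C_1\epsilon)+\log2}{1-\epsilon}\Big\}.$$

Let $T_0$ be the start of a block. Let $T_{i+1}$ be the first start of a cycle by which more than $v$ hits have occurred since $T_i$. There are at most $v+2mL$ hits between these two times. Given the past at $T_i$, the time $T_{i+1}$ falls beyond the block with probability at least $q$. The expected number of hits in the block is thus at most $(v+2mL)/q$. For small $\epsilon$ and large $L$, this is at most $e^{L\mathcal E'}$. ∎

**Theorem 1.** *Under (1), $\mathcal J^*\ge(1-o(1))b/I$ and $\mathcal J^*\ge cN$ for some $c>0$. If $d\ge2$, then for every $\mathcal E'>\mathcal E$ there is $c'>0$ such that, for large $N$,*
$$\mathcal J^*\ge c'Nb\,e^{-L\mathcal E'}.$$
*These bounds hold even if only deterministic target paths are allowed.*

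*Proof.* Let $(A,T)\in\mathcal C_\gamma$ have delay $J$ over deterministic paths. We may assume $J\le Nb$. Put $n_0=L\lceil N^2b\rceil$, so that $\log n_0=o(b)$. There is $\nu\in1+n_0\mathbb Z_{\ge0}$ with $\mathsf P_\infty(T\ge\nu)>0$ and
$$\mathsf P_\infty(T<\nu+n_0\mid T\ge\nu)\le n_0/\gamma. \tag{8}$$
Otherwise, summing a geometric series would give $\mathsf E_\infty[T]<\gamma$. From now on we condition on $T\ge\nu$ and write $\Delta=T-\nu+1$.

The first $n'=\lfloor N/(4\varphi)\rfloor$ actions from time $\nu$ cover at most $N/4$ cells. So some cell $x$ stays uncovered with $\mathsf P_\infty$-probability at least $3/4$. By (8), the event that $x$ stays uncovered and $\Delta>n'$ has probability at least $1/2$. It has the same probability if a target rests at $x$. Hence $J\ge n'/2\ge cN$.

Next, let $\mathsf P_1$ be the law under which a random path, drawn in advance, starts at $\nu$. Let $\mathsf P_0$ be the law under which the path is drawn but no change occurs. Let $\mathcal H$ be the number of hits among the first $\min\{\Delta,n_0\}$ observations.

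On the path and these observations, $D(\mathsf P_1\|\mathsf P_0)\le I\,\mathsf E_1\mathcal H$. Since $\mathsf E_1\Delta\le J$, we have $\mathsf P_1(\Delta\le n_0)\ge1-1/N$. Applying (7) to this event and using (8), we obtain
$$I\,\mathsf E_1\mathcal H\ge(1-o(1))b.$$
As $\mathcal H\le\Delta$, this proves $J\ge(1-o(1))b/I$.

Finally, take the path of Lemma 2. Then
$$\mathsf E_1\mathcal H\le e^{L\mathcal E'}\sum_{i\ge0}\mathsf P_1(\Delta>iBL)\le e^{L\mathcal E'}\Big(1+\frac J{BL}\Big).$$
Both $J$ and $B$ are at least constant multiples of $N$, so the right side is $O(e^{L\mathcal E'}J/N)$. This proves the last bound. ∎

**Remark 1.** For $d\ge3$, Theorem 1 also holds for a random walk with independent uniform steps in $S$, with the delay averaged over the walk. In Lemma 2, let the path under $\mathsf Q$ follow the plan until $\tau$ and the random walk afterwards. Under $\mathsf P$, attach signals to the walk using their $\mathsf Q$-conditional law given the first $m$ moves. This adds at most $m\log|S|$ to the divergence. The standard bound $C(j^{-d/2}+N^{-1})$ on the $j$-step transition probabilities replaces Proposition 1. Corollary 1 below therefore holds for this hidden Markov model as well.

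## IV. The Tracking Chernoff-CuSum Procedure

The procedure is guided by two convex functions. They measure the cost of escape from the end and from the beginning of an epoch.

**Lemma 3.** *Fix $K>0$ and $M\in\mathbb N$. For large $N$ there are lower semicontinuous convex functions $G,H$ on the distributions on $\Theta$ such that:*

*(a) $\mathcal E_K\|p\|\le G(p)\le H(p)\le(K+C_1)\|p\|$;*

*(b) $G(p)\le H(p')$ whenever $p\to p'$;*

*(c) $H\le\Psi+G+K/M$.*

*Proof.* Define $G_m$ by (4) on $\Theta$. For $m\le M+1$ and large $N$, the value $G_m(\mathbf 1_x)$ is the same as on $\mathbb Z^d$, so it is at least $\mathcal E_K$. Staying still and stopping at once shows that $G_m(p)\le K\|p\|$. In particular $\mathcal E_K\le K$. The function $G_m$ is convex, because two plans can be mixed and the choice announced in $\xi_1$.

We claim that
$$p\ge sp'\quad\Longrightarrow\quad G_m(p)\ge sG_m(p'). \tag{9}$$
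Given a plan from $p$, adjoin an event $\Omega$ of probability $s>0$ on which $Y_0$ has law $p'$. Conditioning on $\Omega$ gives a plan from $p'$, with conditional laws $p_k'$. We have $p_k\ge\pi_kp'_k$, where $\pi_k=\mathsf P(\Omega\mid\xi_1,\dots,\xi_k)$. By Lemma 1(i),
$$\mathsf E[\Psi(p_k);k<\tau]\ge\mathsf E[\pi_k\Psi(p'_k);k<\tau]=s\,\mathsf E[\Psi(p_k');k<\tau\mid\Omega].$$
The terminal cost is treated in the same way, and (9) follows.

By (9), $G_m(p)\ge\mathcal E_K\|p\|$. If $p^{(j)}$ converges to $p$, then $p^{(j)}\ge s_jp$ for numbers $s_j$ tending to $1$. Hence (9) and Lemma 1(i) also show that $G_m$ and $\Psi$ are lower semicontinuous.

Let $H_m(p)$ be the infimum of $\sum_iw_i(\Psi+G_m)(p^i)$ over finite convex decompositions $p=\sum_iw_ip^i$. This function is convex and at most $\Psi+G_m$. It is lower semicontinuous by Carathéodory's theorem and compactness.

If $p\to p'$, a plan from $p$ can move to $p'$, realize any decomposition of $p'$ through $\xi_1$, and continue with a plan of length $m$ from each component. Therefore $G_{m+1}(p)\le H_m(p')$.

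Now set $G=M^{-1}\sum_{m=1}^MG_{m+1}$ and $H=M^{-1}\sum_{m=1}^MH_m$. Then (b) holds, and it gives $G\le H$ because $p\to p$. The rest of (a) follows from the bounds above and Lemma 1(ii). Finally, $H\le\Psi+G+(G_1-G_{M+1})/M$, which gives (c). ∎

The procedure works in rounds, each starting at the beginning of an epoch. A round is a search phase, possibly followed by a tracking phase. Its parameters are $K,K'>0$, integers $M,R,k_0$, and numbers $\delta\in(0,1/2)$ and $\eta\in(0,\delta/2)$. Put
$$\lambda=1-\delta,\qquad h=\sqrt L,\qquad \Lambda_t(y)=\log\frac{f^y_{A_t}(X_t)}{f^\varnothing_{A_t}(X_t)}.$$

**Search phase.** Draw a cell $\hat\theta_0$ uniformly. In epochs $k=1,\dots,k_0$, cycle through the actions in $\mathbb A(\hat\theta_{k-1})$. Suppose some $x\in\hat\theta_{k-1}+S$ has $\sum_t(\Lambda_t(x)-\Lambda_t(y))\ge c_2L$ for every $y\ne x$, where the sum is over this epoch and $c_2>0$ is a small constant. Then set $\hat\theta_k=x$. Otherwise end the round. If all $k_0$ epochs are passed, start tracking from $x_0=\hat\theta_{k_0}$. The start is *correct* if the target is then at $x_0$.

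**Tracking phase.** This phase lasts $R$ epochs, and we number its observations $t=1,\dots,RL$. It keeps maximum likelihood scores, starting from $V_0(x_0)=0$ and $V_0(y)=-KL$ for $y\ne x_0$:
$$V_t=V_t^-+\Lambda_t,\qquad V_t^-(y)=\begin{cases}\max_{x\in y+S}V_{t-1}(x),&t\text{ first in its epoch},\\ V_{t-1}(y),&\text{otherwise.}\end{cases}$$
For a bounded lower semicontinuous convex function $\Phi$, define
$$\Phi^\sharp(V)=\max_p\Big\{\langle p,V\rangle-\Phi(p)-\frac h2|p|^2\Big\},$$
where $p$ ranges over distributions on $\Theta$. We write $0^\sharp$ when $\Phi=0$. If $t$ is the $i$th time of its epoch, with $i=L$ for $t=0$, set
$$\Phi_t=\lambda\,[(L-i)H+iG].$$
Let $p_t'$ and $p_t''$ be the maximizers in $\Phi_t^\sharp(V_t^-)$ and $0^\sharp(V_t^-)$. The first favors beliefs that fit the data and from which escape is cheap. The second is a smoothed maximum likelihood estimate. With $p_t=\lambda p_t'+\delta p_t''$, the action is chosen as follows.

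- If $\|p_t\|\le1-\eta$, choose $A_t$ to maximize $\Psi_a(p_t)$.
- If $p_t(c)>1-\eta$, choose $A_t$ uniformly from $\mathbb A(c)$. When Assumption 2 holds, choose $a^*(c)$ instead.

The phase returns
$$\Upsilon=\min\Big\{\max_yV_{RL}(y)-R\log|S|-\log N,\ K'RL\Big\}.$$

**Stopping rule.** Let $\chi_j=\Upsilon^+-\log2$ if round $j$ has a tracking phase, and $\chi_j=0$ otherwise. Put $W_0=0$ and $W_j=W_{j-1}^++\chi_j$. Stop at the end of the first round with $W_j\ge b$.

We call this the *Tracking Chernoff-CuSum* (TCC) procedure. We first check the false alarm constraint.

**Lemma 4.** *The TCC procedure belongs to $\mathcal C_\gamma$.*

*Proof.* Under $\mathsf P_\infty$, the sum $\sum_ye^{V_t(y)}$ starts at a value at most $N$ and is a martingale within epochs. Between epochs it grows by a factor of at most $|S|$. Hence $e^\Upsilon$ has conditional mean at most $1$. So does $e^{\chi_j}$, since $e^{\Upsilon^+}\le1+e^\Upsilon$.

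As in [1, Lemma 1], let $\Sigma_0=0$ and $\Sigma_j=(\Sigma_{j-1}+1)e^{\chi_j}$. Then $\Sigma_j\ge e^{W_j}$ for $j\ge1$, and $\Sigma_j-j$ is a supermartingale. By optional stopping and Fatou's lemma, the expected number of rounds is at least $e^b=\gamma$. ∎

Next we show that tracking rarely starts from the wrong cell.

**Lemma 5.** *Let $c_2$ be small enough and let $k_0c_2\kappa>1$. In any round that begins after the change, the conditional probability of a correct start is at least $1/(2N)$ for large $N$. That of an incorrect start is $o(1/N)$.*

*Proof.* Suppose the target lies in $\hat\theta_{k-1}+S$ during epoch $k$. The number of distinct families $(f_a^y)_{a\in\mathbb A(\hat\theta_{k-1})}$ is bounded as $y$ varies. By Lemma 1(iii) and the law of large numbers, the epoch is passed with the true position with probability $1-o(1)$, if $c_2$ is small. The target then lies in $\hat\theta_k+S$ during the next epoch. Since $\hat\theta_0$ is independent of the position in the first epoch, the first claim follows.

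Markov's inequality for likelihood ratios shows that an epoch is passed with a wrong position with conditional probability at most $\omega=|S|e^{-c_2L}$. For all but a bounded number of values of $\hat\theta_0$, the target is too far away for any of $\hat\theta_1,\dots,\hat\theta_{k_0}$ to be right. An incorrect start thus has probability at most $O(\omega/N)+\omega^{k_0}=o(1/N)$. ∎

We now analyze a correctly started tracking phase, with $\theta_t$ and $\mathcal F_t$ indexed by its own clock. Define
$$\Gamma_t(V)=\lambda\Phi_t^\sharp(V)+\delta\,0^\sharp(V)+\frac{ih}{2L},\qquad Z_t=\Gamma_t(V_t)-V_t(\theta_t).$$
Call time $t$ *locked* if $p_t(\theta_t)>1-\eta$, *lost* if $\|p_t\|<\eta$, and *transient* otherwise. The type of time $t$ is $\mathcal F_{t-1}$-measurable.

The next lemma is the central estimate. It shows that $Z$ is about $-L\mathcal E_K$ or less at locked times, must climb nearly to zero before a loss, and is pushed down in between.

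**Lemma 6.** *Fix $K$ and $\delta$. For every small enough $\eta$ there is $\beta>0$ such that the following hold for all large $M$, once $N$ is large. Put $z=\lambda^2(1-2\eta)L\mathcal E_K-h/2$.*

*(i) At transient times, $\mathsf E[e^{\lambda(Z_t-Z_{t-1})}\mid\mathcal F_{t-1}]\le e^{-\beta}$.*

*(ii) We have $Z_0\le-z$. At locked times, $\mathsf E[e^{\lambda Z_t}\mid\mathcal F_{t-1}]\le2e^{-\lambda z}$.*

*(iii) At locked times, $\mathsf E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]\le\beta'$, where $\beta'=C_1\eta+2K/M$. Under Assumption 2 one may take $\beta'=2K/M$.*

*(iv) At lost times, $Z_{t-1}\ge-L(K+C_1)\eta/\delta-h$. At all times, $Z_t\ge-L(K+C_1)-h/2$.*

*Proof.* Let $Z_t^-=\Gamma_t(V_t^-)-V_t^-(\theta_t)$. We bound the increments before and after the observation separately.

*Before the observation.* We claim that
$$Z_t^-\le Z_{t-1}+\lambda\Psi(p_t)+\zeta,\qquad \zeta=\frac KM+\frac h{2L}. \tag{10}$$
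If $t$ is not first in its epoch, Lemma 3(c) gives $\Phi_{t-1}\le\Phi_t+\lambda\Psi+K/M$. Using $p_t'$ as a candidate in $\Phi_{t-1}^\sharp$, we obtain
$$\Phi_t^\sharp(V_t^-)\le\Phi_{t-1}^\sharp(V_t^-)+\lambda\Psi(p_t')+K/M.$$
Since $\lambda\Psi(p_t')\le\Psi(p_t)$ by Lemma 1(i), this proves (10).

If $t$ is first in its epoch, the same inequality holds with $\lambda LH$ in place of $\Phi_{t-1}$. Given any distribution $\tilde p$, let $p$ be its image under a map sending $y$ to a maximizer of $V_{t-1}$ on $y+S$. Then $p\to\tilde p$ and $\langle\tilde p,V_t^-\rangle=\langle p,V_{t-1}\rangle$. By Lemma 3(b) and $|p|\le1$,
$$(\lambda LH)^\sharp(V_t^-)\le(\lambda LG)^\sharp(V_{t-1})+\frac h2,\qquad 0^\sharp(V_t^-)\le0^\sharp(V_{t-1})+\frac h2.$$
The last term of $\Gamma_{t-1}$ equals $h/2$ and absorbs this error. Also $V_t^-(\theta_t)\ge V_{t-1}(\theta_{t-1})$. Thus (10) holds in this case too.

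*After the observation.* If $p$ is the maximizer in $\Phi^\sharp(V)$, strong concavity of the objective gives, for every vector $x$,
$$\langle p,x\rangle\le\Phi^\sharp(V+x)-\Phi^\sharp(V)\le\min\Big\{\langle p,x\rangle+\frac{|x|^2}{2h},\ \max_yx(y)\Big\}.$$
Hence $Z_t-Z_t^-=\langle p_t,\Lambda_t\rangle-\Lambda_t(\theta_t)+r_t$, where
$$0\le r_t\le\min\Big\{\frac{|\Lambda_t|^2}{2h},\ 2\max_y|\Lambda_t(y)|\Big\},\qquad e^{\lambda(Z_t-Z_t^-)}\le\max_y\frac{f_{A_t}^y(X_t)}{f_{A_t}^{\theta_t}(X_t)}.$$
Dropping $r_t$ changes $e^{\lambda(Z_t-Z_t^-)}$ by at most the last maximum times $\min\{1,r_t\}$. At most $\varphi$ coordinates of $\Lambda_t$ are nonzero, and only finitely many densities occur. Dominated convergence and Assumption 1 therefore give, uniformly as $h\to\infty$,
$$\mathsf E[e^{\lambda(Z_t-Z_t^-)}\mid\mathcal F_{t-1},A_t=a]=e^{-\Psi_a(\lambda p_t+\delta\mathbf 1_{\theta_t})}+o(1), \tag{11}$$
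$$\mathsf E[Z_t-Z_t^-\mid\mathcal F_{t-1},A_t=a]=-\sum_yp_t(y)D(f_a^{\theta_t}\|f_a^y)+o(1). \tag{12}$$

*Proof of (i).* Suppose first that $\eta\le\|p_t\|\le1-\eta$. Then $\Psi(p_t)\ge c_1\eta/2$ by (3). By Lemma 1(i), the chosen action has $\Psi_a(\lambda p_t+\delta\mathbf 1_{\theta_t})\ge\lambda\Psi(p_t)$. By (10) and (11), the expectation in (i) is at most
$$e^{\zeta-\lambda\delta c_1\eta/2}+o(1).$$

Otherwise $p_t(c)>1-\eta$ for some $c\ne\theta_t$. The distribution $\lambda p_t+\delta\mathbf 1_{\theta_t}$ then gives $c$ a mass between $1/4$ and $1-\delta$. By (3), the average of (11) over the choice of action is at most $e^{-c_3}+o(1)$, where $c_3>0$ depends on $\delta$ but not on $\eta$. Also $\Psi(p_t)\le C_1\eta$. The expectation in (i) is thus at most
$$e^{\zeta+C_1\eta-c_3}+o(1).$$
Take $\eta<c_3/(2C_1)$ and $\beta=\frac14\min\{\lambda\delta c_1\eta,c_3\}$. Then (i) holds for large $M$ and $N$.

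*Proof of (ii).* At a locked time, $p_t'(\theta_t)\ge1-2\eta$ and $p_t''(\theta_t)>1/2$. The second inequality forces $\theta_t$ to maximize $V_t^-$. Otherwise, exchanging two coordinates of $p_t''$ would improve its objective. Therefore, by Lemma 3(a),
$$Z_t^-\le-\lambda\Phi_t(p_t')+h/2\le-z,$$
and (11) gives the stated bound. At time $0$, every $p$ satisfies
$$\langle p,V_0\rangle-\Phi_0(p)\le-KL(1-p(x_0))-\lambda L\mathcal E_Kp(x_0)\le-\lambda L\mathcal E_K.$$
Since $0^\sharp(V_0)\le0$ and $V_0(\theta_0)=0$, we get $Z_0\le-z$.

*Proof of (iii).* In general, combine (10), (12) and $\Psi(p_t)\le C_1\eta$. Under Assumption 2 the action is $a^*=a^*(\theta_t)$. Taking $g=f_a^{\theta_t}$ in (2) gives
$$\Psi(p_t)\le\max_a\sum_yp_t(y)D(f_a^{\theta_t}\|f_a^y)=\sum_yp_t(y)D(f_{a^*}^{\theta_t}\|f_{a^*}^y).$$
So (12) cancels the term $\lambda\Psi(p_t)$ in (10).

*Proof of (iv).* At a lost time, $\|p_t''\|\le\eta/\delta$. Using $p_t''$ as a candidate and applying Lemma 3(a) gives
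$$\Phi_t^\sharp(V_t^-)\ge0^\sharp(V_t^-)-L(K+C_1)\eta/\delta.$$
Also $0^\sharp(V_t^-)\ge V_t^-(\theta_t)-h/2$. Together with (10), these prove the first bound for large $h$. For the second, use $\mathbf 1_{\theta_t}$ as a candidate in both maxima. ∎

We can now bound the evidence collected by a tracking phase of exponential length.

**Lemma 7.** *Let $0<\mathcal E'<\mathcal E$. There are parameters $K,\delta,\eta,M,K'$ and a constant $\mu>0$ with the following property. If $R\to\infty$ and $R\le e^{L\mathcal E'}$, a correctly started tracking phase has $\mathsf E[\Upsilon\mid\mathcal F_0]\ge\mu RL$ for large $N$. Under Assumption 2, $\mu$ may be any number in $(0,I)$.*

*Proof.* All expectations are conditional on $\mathcal F_0$. Choose $K$, then $\delta$, then $\eta$, so that Lemma 6 applies and
$$\lambda^3(1-2\eta)\mathcal E_K-(K+C_1)\eta/\delta>\mathcal E'. \tag{13}$$
Let $\sigma+1$ be the first lost time, with $\sigma=RL$ if there is none. Then $\sigma$ is a stopping time.

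By Lemma 6(i) and (ii), each step increases $\mathsf E[e^{\lambda Z_{t\wedge\sigma}}]$ by at most $2e^{-\lambda z}$. Hence $\mathsf E[e^{\lambda Z_\sigma}]\le(2RL+1)e^{-\lambda z}$. Markov's inequality, Lemma 6(iv) and (13) give
$$\mathsf P(\sigma<RL)\le(2RL+1)\exp\{-\lambda z+L(K+C_1)\eta/\delta+h\}=o(1).$$

Let $N_1$ and $N_2$ be the numbers of locked and transient times up to $\sigma$. We have just shown that $\mathsf E[N_1+N_2]=(1-o(1))RL$. By Jensen's inequality, the conditional drift of $Z$ at transient times is at most $-\beta$. Lemma 6 therefore gives
$$-O(L)\le\mathsf E[Z_\sigma-Z_0]\le\beta'\,\mathsf EN_1-\beta\,\mathsf EN_2.$$
Since $R\to\infty$, it follows that
$$\mathsf EN_1\ge\Big(\frac\beta{\beta+\beta'}-o(1)\Big)RL.$$

The score recursion implies $V_{RL}(\theta_{RL})\ge\sum_t\Lambda_t(\theta_t)$. Each summand has nonnegative conditional mean. At locked times this mean is a constant $I_0>0$, by Lemma 1(iii), and $I_0=I$ under Assumption 2.

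Given $\epsilon>0$, choose $K'$ so that truncating $\Lambda_t(\theta_t)$ at $K'$ lowers its conditional mean by at most $\epsilon$. We have
$$\Upsilon\ge\sum_t\min\{\Lambda_t(\theta_t),K'\}-R\log|S|-\log N,$$
and the last two terms are $o(RL)$. Thus
$$\mathsf E\Upsilon\ge\Big(\frac{I_0\beta}{\beta+\beta'}-\epsilon-o(1)\Big)RL.$$
The coefficient is positive for small $\epsilon$. Under Assumption 2, $\beta'=2K/M$, while $\beta$ does not depend on $M$. The coefficient can then be made arbitrarily close to $I$. ∎

**Theorem 2.** *Let $0<\mathcal E'<\mathcal E$, let $\mu$ be as in Lemma 7, and let $\epsilon>0$. Under (1), the TCC procedure can be tuned so that, for some constant $C$ and large $N$,*
$$\mathcal J\le(1+\epsilon)\frac b\mu+C\big(NL+Nb\,e^{-L\mathcal E'}\big).$$

*Proof.* Take $R=\lfloor\min\{e^{L\mathcal E'},\epsilon'b/L\}\rfloor$ for a small constant $\epsilon'>0$. By (1), $R\to\infty$.

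The round in progress at the change ends within $(k_0+R)L$ steps. Consider any later round, and let $\pi\ge1/(2N)$ be its conditional probability of a correct start. By Lemmas 5 and 7, its conditional expected increment is at least $(1-o(1))\pi\mu RL$. Its conditional expected duration is at most
$$k_0L+(1+o(1))\pi RL\le(1+o(1))\pi RL\,(1+2k_0N/R).$$

The statistic $W$ dominates the sum of the increments of these later rounds. Up to and including its first passage over $b$, that sum is at most $b+K'RL$. Apply optional stopping to a bounded number of rounds, and then let this number increase. This gives
$$\mathcal J\le(k_0+R)L+\frac{1+o(1)}\mu\Big(1+\frac{2k_0N}R\Big)(b+K'RL).$$
Since $RL\le\epsilon'b$, the claim follows for small $\epsilon'$. ∎

Combining the two bounds gives the main result.

**Corollary 1.** *Suppose Assumption 1 and (1) hold.*

*(i) With the last term omitted when $\mathcal E=\infty$,*
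$$\mathcal J^*=N^{o(1)}\max\{\log\gamma,\ N,\ N^{1-\kappa\mathcal E}\log\gamma\}.$$

*(ii) If $\kappa\mathcal E>1$ and $N\log N=o(\log\gamma)$, then $\mathcal J^*=O(\log\gamma)$. If Assumption 2 also holds, then*
$$\mathcal J^*\sim\frac{\log\gamma}I.$$

*Proof.* Use Theorem 1, Lemma 4 and Theorem 2. For (i), let $\mathcal E'$ approach $\mathcal E$ from each side. For (ii), choose $\mathcal E'\in(1/\kappa,\mathcal E)$ in Theorem 2, so that its last term is $o(b)$. Under Assumption 2, let $\mu\uparrow I$ and $\epsilon\downarrow0$. ∎

## V. Evaluation of the Escape Exponent

Let $S_k$ be the set of sums of $k$ elements of $S$, and let $n_k=|S_k|$. In *single-cell search* there is one mode and $\rho=0$. A look has density $f_1$ if the probed cell contains the target, and $f_0$ otherwise. In this case
$$\Psi(p)=\max_y\psi(p(y)),\qquad \psi(s)=-\log\int f_1^sf_0^{1-s}.$$
The function $\psi$ is concave and vanishes at $0$ and $1$.

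**Theorem 3.** *(i) In general, $\mathcal E\ge(c_1/2)\sum_{k\ge1}1/n_k$, and $\mathcal E<\infty$ if and only if $d\ge2$.*

*(ii) Consider single-cell search with $d\ge2$ and $S=\{-r,\dots,r\}^d$, so that $n_k=(2rk+1)^d$. Suppose that some $\alpha\in(1/n_1,1)$ satisfies*
$$\psi(\alpha)\ge\psi(1/n_1)\ge(1-\alpha)\sum_{k\ge1}\psi(1/n_k). \tag{14}$$
*Then*
$$\mathcal E=\sum_{k\ge1}\psi(1/n_k).$$

*Proof.* Both lower bounds use the following verification argument. Suppose $\underline H$ is convex and
$$\underline G(p)\le\underline H(p')\ \text{ for }p\to p',\qquad \underline H\le\Psi+\underline G,\qquad \underline H\le K\|\cdot\|\ \text{ for some }K. \tag{15}$$
In any plan, $p_{k-1}\to\mathsf E[p_k\mid\xi_1,\dots,\xi_{k-1}]$. By Jensen's inequality,
$$\underline G(p_{k-1})\le\mathsf E[\underline H(p_k)\mid\xi_1,\dots,\xi_{k-1}].$$
Use the second inequality of (15) for $k<\tau$ and the third for $k=\tau$. Iterating shows that the plan costs at least $\underline G(p_0)$. Hence $\mathcal E\ge\underline G(\mathbf 1_0)$.

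Let $w_j(p)=\max_xp(x+S_j)$. These functions are convex and nondecreasing in $j$. They satisfy $w_0(p)=\|p\|$ and $w_j(p)\le n_j\|p\|$. Moreover, $w_j(p)\le w_{j+1}(p')$ when $p\to p'$. For both choices of $\underline G,\underline H$ below, these facts give convexity and the first and third conditions in (15).

(i) Take
$$\underline G=\frac{c_1}2\sum_{j=0}^{m-1}\frac{w_j^2}{n_{j+1}},\qquad \underline H=\frac{c_1}2\sum_{j=0}^{m-1}\frac{w_{j+1}^2}{n_{j+1}}.$$
By (3),
$$\underline H-\underline G\le c_1\|p\|\sum_j(w_{j+1}-w_j)\le c_1\|p\|(1-\|p\|)\le\Psi(p).$$
Letting $m\to\infty$ proves the lower bound, which is infinite for $d=1$. For $d\ge2$, use the first $m$ moves of Proposition 1 as a plan without signals. By Lemma 1(ii), its cost is at most $C\sum_kk^{-4/3}+CKm^{-4/3}$. Letting $m\to\infty$ shows that $\mathcal E<\infty$.

(ii) Let $v$ be uniform on $(-1,1)^d$, and obtain $Y_k$ by rounding each coordinate of $(rk+\frac12)v$ to the nearest integer. The increments lie in $S$, and $Y_k$ is uniform on $S_k$. Without signals and with $\tau=m\to\infty$, this plan gives $\mathcal E\le\sum_k\psi(1/n_k)$.

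For the reverse inequality, put $t_j=\sum_{k=j}^m\psi(1/n_k)$ and take
$$\underline G=\max_{0\le j<m}w_jt_{j+1},\qquad \underline H=\max_{1\le j\le m}w_jt_j.$$
By (14) and concavity, $\psi$ is nondecreasing on $[0,1/n_1]$ and at least $\psi(1/n_1)$ on $[1/n_1,\alpha]$. Also $\psi(s)\ge(1-s)t_1$ on $[\alpha,1]$.

If $\|p\|\le\alpha$, let $j$ attain the maximum in $\underline H$. Since $w_j/n_j\le\min\{\|p\|,1/n_1\}$,
$$\underline H-\underline G\le w_j\psi(1/n_j)\le\psi(w_j/n_j)\le\psi(\|p\|).$$
If $\|p\|>\alpha$, then $\underline H-\underline G\le(1-\|p\|)t_1\le\psi(\|p\|)$. Thus (15) holds and $\mathcal E\ge t_1$. Let $m\to\infty$. ∎

Condition (14) holds for every pair $f_0,f_1$ once $r$ is large. Indeed, $\psi(s)/s\to D(f_0\|f_1)$ as $s\to0$. So $\sum_k\psi(1/n_k)/\psi(1/n_1)$ stays bounded as $r\to\infty$, while $\psi(1/n_1)\to0$, and a fixed $\alpha$ near $1$ works.

For a Gaussian mean shift, $\psi(s)=Is(1-s)$. Condition (14) then holds for all $r\ge1$ and $d\ge2$, with $\alpha=1-1/n_1$, because $\sum_k1/n_k\le\pi^2/8-1<1/4$. Assumption 2 holds as well, as it does in single-cell search whenever $D(f_1\|f_0)\ge D(f_0\|f_1)$. For $d=2$ and $r=1$,
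$$\mathcal E=I\sum_{k\ge1}\Big(\frac1{(2k+1)^2}-\frac1{(2k+1)^4}\Big)=\Big(\frac{\pi^2}8-\frac{\pi^4}{96}\Big)I.$$
The threshold for oracle performance is therefore about $4.57\,(\log N)/I$ looks per move. With half that number, the optimal delay for large $\gamma$ is $N^{1/2+o(1)}\log\gamma$.

## VI. Conclusions

We determined the optimal delay for detecting a moving target with a steerable sensor, up to a factor $N^{o(1)}$. A single exponent fixes both the sensor speed at which motion stops being costly and the power of $N$ lost at lower speeds. It is the same for a target that plans its path in advance and for one that watches the sensor.

Some questions remain open. Above the threshold, we identified the exact first-order constant only under Assumption 2. At $\kappa\mathcal E=1$, we did not resolve the factor $N^{o(1)}$. The upper bound assumes that the target moves at known epoch boundaries. Finally, the TCC procedure solves a convex program at each step, and we make no claim about its computational cost.

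## Appendix: An Unpredictable Walk

Paths with the following kind of property were introduced in [16]. We give a direct construction that also works on the torus.

**Proposition 1.** *Let $d\ge2$. There is a random sequence of moves in $S$, partitioned into independent deterministic groups called flights, with the following property. For $j\ge0$ and $k\ge1$, condition on all flights that have begun by move $j$. Then the sum of moves $j+1,\dots,j+k$ takes each value in $\Theta$ with probability at most $C(k^{-4/3}+N^{-1})$, where $C$ depends only on $d$. On $\mathbb Z^d$ the term $N^{-1}$ is absent.*

*Proof.* Give move $j$ the level $i$ if $2^i$ is the largest power of $2$ dividing $j$. Divide the positive integers into consecutive intervals of length $2\cdot8^i$. The $4^i$ moves of level $i$ in one such interval form a flight.

Independently for each flight, choose a displacement uniformly from $\{0,\dots,\lfloor4^i/d\rfloor\}^d$. Realize it by unit moves and zero moves. Modulo $\ell$, this displacement takes each value with probability at most
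$$(\ell^{-1}+d\,4^{-i})^d\le C(N^{-1}+16^{-i}).$$

The claim is trivial for $k<4$. Otherwise, let $i$ be the largest integer with $4\cdot8^i\le k$. Moves $j+1,\dots,j+k$ contain a whole flight of level $i$, which is independent of the conditioning and of all other moves. Their sum therefore obeys the same bound. Finally, $16^{-i}\le(k/32)^{-4/3}$. ∎
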